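\documentclass[11pt]{article}

\usepackage{geometry}
\usepackage{indentfirst}
\usepackage{amsmath,amsthm,amssymb,bm}
\usepackage{hyperref}
\hypersetup{hidelinks}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]

\def\Tr{\mathrm{Tr}}
\def\E{\mathbb{E}}
\def\rin{\rho_{\mathrm{in}}}
\def\TT{\mathrm{TT}}
\def\SC{\mathrm{SC}}

\begin{document}

\title{Trainability of Quantum Neural Networks by Sign Averaging}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Quantum neural networks (QNNs) can be hard to train because their gradients may be exponentially small in the number of qubits. Zhang, Hsieh, Liu and Tao gave explicit lower bounds on the mean squared gradient for the tree tensor and step controlled architectures. We give a short proof of their theorem, with the same constants and for every input state. Averaging the objective function over sign changes of the angles on the measured qubit turns it into a product of cosines. Averaging cannot increase the mean squared gradient, and for this product the mean squared gradient is exactly the claimed bound. The same lemma yields their bound for the encoding circuit. We also show that both gradient lower bounds are attained.
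\end{abstract}

\section{Introduction}
\label{sec_intro}

A quantum neural network is a parameterized quantum circuit whose angles are tuned, usually by gradient descent, to optimize the outcome of a measurement. For sufficiently random circuits the gradient is exponentially small in the qubit number $n$, a phenomenon known as the barren plateau \cite{mcclean}. It is therefore useful to know architectures in which this provably does not happen.

Zhang, Hsieh, Liu and Tao \cite{zhlt} analyzed two such architectures, the tree tensor QNN (TT-QNN) and the step controlled QNN (SC-QNN). Their main theorem is the following.

\begin{theorem}[Informal; {\cite[Theorem 1.1]{zhlt}}]\label{thm_informal}
With independent uniformly random angles, the objective functions of the $n$-qubit TT-QNN and SC-QNN satisfy
\begin{align*}
\frac{1+\log n}{2n}\,\alpha(\rin) &\leq \E_{\bm\theta}\|\nabla_{\bm\theta} f_{\TT}\|^2 \leq 2n-1,\\
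\frac{1+n_c}{2^{1+n_c}}\,\alpha(\rin) &\leq \E_{\bm\theta}\|\nabla_{\bm\theta} f_{\SC}\|^2 \leq 2n-1.
\end{align*}
Here $n_c$ counts the CNOT gates of the SC-QNN that target the first qubit, and $\alpha(\rin)$ is the squared length of the $XZ$ part of the Bloch vector of that qubit in the input state. If $\rin$ comes from the $L$-layer encoding circuit with uniformly random angles, then $\E\,\alpha(\rin)\geq 2^{-2L}$.
\end{theorem}

Our proof rests on one observation. Let $t_0,\dots,t_m$ be the angles on the first qubit, so that $m=\log n$ or $m=n_c$, and shift the origin of $t_m$ by $\pi/4$. The average of the objective function over the sign changes $t_j\mapsto\pm t_j$, $1\le j\le m$, is then
\[
\frac12+\frac{\sqrt{\alpha(\rin)}}{2}\,\cos(2t_0-\varphi)\cos 2t_1\cdots\cos 2t_m
\]
for a constant $\varphi$. The mean squared gradient of this function is $(1+m)\,\alpha(\rin)/2^{1+m}$. By convexity, that of the objective function is at least as large. This paper makes the following contributions.
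\begin{itemize}
\item We derive all three lower bounds of Theorem~\ref{thm_informal} from one lemma. Its proof uses the rotation formula for one qubit, Jensen's inequality, and the fact that $\cos^2$ has mean $1/2$.
\item The lower bounds require no second moments or derivatives to be carried through the circuit, no expansion in Pauli strings, and no averaging over the gates on the other $n-1$ qubits. Those gates may be arbitrary.
\item We show that the two gradient lower bounds are equalities when the other $n-1$ qubits are maximally mixed, so their constants are optimal.
\end{itemize}

Section~\ref{sec_pre} fixes notation and reviews earlier proofs. Section~\ref{sec_qnn} defines the circuits and states the results formally, and Section~\ref{sec_conc} concludes. The whole proof of Theorem~\ref{thm_informal} is in Appendices~\ref{app_lemma}--\ref{app_input}. Appendix~\ref{app_tight}, which that proof does not use, treats the equality case.

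\section{Preliminary}
\label{sec_pre}

\subsection{Notations and Basic Identities}

Logarithms are to base $2$. Angles are read modulo $2\pi$, and $\E$ is the mean over independent uniform angles. We write $X_q,Y_q,Z_q$ for the Pauli matrices acting on qubit $q$. A \emph{rotation} of qubit $q$ is a gate $e^{-itY_q}$, and every rotation in a circuit has its own angle. For an $n$-qubit density matrix $\rho$, put
\[
\alpha(\rho)=\Tr[X_1\rho]^2+\Tr[Z_1\rho]^2 .
\]

Let $R(t)=e^{-itY_1}$. Each $P\in\{X_1,Z_1\}$ anticommutes with $Y_1$, so $R(t)^\dag PR(t)=PR(2t)$. Explicitly,
\begin{equation}\label{eq_rot}
\begin{aligned}
R(t)^\dag X_1R(t)&=\cos(2t)\,X_1+\sin(2t)\,Z_1,\\
R(t)^\dag Z_1R(t)&=\cos(2t)\,Z_1-\sin(2t)\,X_1 .
\end{aligned}
\end{equation}
In particular, the two observables differ only by a shift of the angle:
\begin{equation}\label{eq_shift}
R(t-\tfrac{\pi}{4})^\dag Z_1R(t-\tfrac{\pi}{4})=R(t)^\dag X_1R(t).
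\end{equation}
With the target written first, $\mathrm{CNOT}=I\otimes|0\rangle\langle0|+X\otimes|1\rangle\langle1|$. Thus a CNOT commutes with $X_1$ unless qubit $1$ is its control. The gate $\mathrm{CZ}=\mathrm{diag}(1,1,1,-1)$ commutes with $Z_1$ wherever it acts.

\subsection{Related Works}

The proof in Ref.~\cite{zhlt} works with second moments throughout. It first tabulates the action of CNOT and CZ on Pauli matrices and evaluates two integrals of products of traces. For each architecture, it then proves $\E(\partial f/\partial t_j)^2=4\,\E(f-\frac12)^2$ by following sums of Pauli strings through the circuit, and bounds the right side one layer at a time. The encoding circuit has its own calculation. We take two ideas from that proof: keeping only the derivatives on the first qubit, and using the commutation of $X_1$ or $Z_1$ with the entangling gates. The same authors later proved bounds of this kind for controlled-layer circuits \cite{deep} and for Gaussian angles \cite{gauss}.

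Other approaches go through general variance formulas. Ref.~\cite{zx} uses the ZX-calculus to write the variance as a tensor network, and for the tree it bounds every partial derivative, which we do not attempt; see also Ref.~\cite{qtn}. Ref.~\cite{letcher} reduces the variance to an average over Clifford circuits, for circuits of Clifford gates and Pauli rotations that start with two layers of orthogonal rotations.

Ref.~\cite{fourier} expands the objective function of a circuit of Clifford gates and Pauli rotations into orthogonal trigonometric monomials, indexed by paths of Pauli strings. This viewpoint is the closest to ours. Our product of cosines is the sum of two such monomials, and they correspond to the terms retained in Ref.~\cite{zhlt}. Sign averaging isolates them without constructing the expansion or proving anything about its other terms. That an average over symmetries cannot increase a mean square, or a mean squared gradient, is a classical consequence of convexity. We are not aware of an earlier proof of Theorem~\ref{thm_informal} based on it.

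\section{Quantum Neural Networks}
\label{sec_qnn}

\subsection{The Tree Tensor and Step Controlled Structures}
\label{sec_struct}

Both networks \cite[Figures 1 and 2]{zhlt} start by rotating every qubit. They continue with $n-1$ blocks, where the block $c\to q$ is a CNOT with control $c$ and target $q$, followed by a rotation of $q$. Hence each has $2n-1$ angles, collected in $\bm\theta$.
\begin{itemize}
\item In the TT-QNN, $n$ is a power of $2$. For $\ell=1,\dots,\log n$ in turn, one applies the blocks $(q+2^{\ell-1})\to q$ for all qubits $q\equiv1\pmod{2^\ell}$.
\item In the SC-QNN, $1\le n_c\le n-1$. For $c=n,n-1,\dots,2$ in turn, one applies the block $c\to(c-1)$ if $c>n_c+1$, and the block $c\to1$ otherwise.
\end{itemize}
If $V(\bm\theta)$ is the resulting unitary and $\rin$ is the input state, the objective function is
\begin{equation}\label{eq_f}
f(\bm\theta)=\frac12+\frac12\Tr\big[Z_1V(\bm\theta)\rin V(\bm\theta)^\dag\big].
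\end{equation}
We call it $f_{\TT}$ or $f_{\SC}$ according to the network.

\begin{theorem}[{\cite[Theorem 3.1]{zhlt}}]\label{thm_main}
For every $n$-qubit state $\rin$,
\begin{align}
\frac{1+\log n}{2n}\,\alpha(\rin) &\leq \E_{\bm\theta}\|\nabla_{\bm\theta} f_{\TT}\|^2 \leq 2n-1,\label{eq_tt}\\
\frac{1+n_c}{2^{1+n_c}}\,\alpha(\rin) &\leq \E_{\bm\theta}\|\nabla_{\bm\theta} f_{\SC}\|^2 \leq 2n-1.\label{eq_sc}
\end{align}
\end{theorem}

The proof, in Appendix~\ref{app_main}, handles both networks together. Sign averaging loses nothing when the objective function already equals its average, and this leads to the following complement, proved in Appendix~\ref{app_tight}.

\begin{proposition}\label{prop_tight}
If $\rin=\tau\otimes(I/2)^{\otimes(n-1)}$ for a single-qubit state $\tau$, then the lower bounds in (\ref{eq_tt}) and (\ref{eq_sc}) are equalities.
\end{proposition}

Such states realize every possible value $\alpha(\rin)\in[0,1]$. No better lower bound in terms of $\alpha(\rin)$ alone is therefore valid for all inputs.

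\subsection{The Quantum Input Model}
\label{sec_input}

The $L$-layer encoding circuit \cite[Figures 3 and 4]{zhlt} first prepares $|1\rangle^{\otimes n}$. It then applies $2L+1$ layers, each rotating every qubit, with a layer of CZ gates between each two consecutive ones. In Ref.~\cite{zhlt} the CZ gates pair up neighbors on a ring in two alternating patterns; their positions play no role here. Let $\bm\beta$ denote the angles of this circuit.

\begin{theorem}[{\cite[Theorem 3.2]{zhlt}}]\label{thm_input}
The output $\rin$ of the $L$-layer encoding circuit satisfies $\E_{\bm\beta}\,\alpha(\rin)\geq2^{-2L}$.
\end{theorem}

The proof is in Appendix~\ref{app_input}. Theorems~\ref{thm_main} and~\ref{thm_input} together make up Theorem~\ref{thm_informal}.

\section{Conclusions}
\label{sec_conc}

The gradient lower bounds for TT-QNNs and SC-QNNs are the mean squared gradient of a product of $1+m$ cosines, one for each rotation of the measured qubit. Each cosine supplies one partial derivative and one factor $1/2$, which accounts for the optimal constant $(1+m)/2^{1+m}$. The rest of the circuit enters the lower bound only by commuting with $X_1$.

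\begin{thebibliography}{9}

\bibitem{mcclean}
J.~R. McClean, S.~Boixo, V.~N. Smelyanskiy, R.~Babbush, and H.~Neven.
Barren plateaus in quantum neural network training landscapes.
\emph{Nature Communications}, 9:4812, 2018.

\bibitem{zhlt}
K.~Zhang, M.-H. Hsieh, L.~Liu, and D.~Tao.
Toward trainability of quantum neural networks.
arXiv:2011.06258, 2020.

\bibitem{deep}
K.~Zhang, M.-H. Hsieh, L.~Liu, and D.~Tao.
Toward trainability of deep quantum neural networks.
arXiv:2112.15002, 2021.

\bibitem{gauss}
K.~Zhang, L.~Liu, M.-H. Hsieh, and D.~Tao.
Escaping from the barren plateau via Gaussian initializations in deep variational quantum circuits.
In \emph{Advances in Neural Information Processing Systems}, 2022. arXiv:2203.09376.

\bibitem{zx}
C.~Zhao and X.-S. Gao.
Analyzing the barren plateau phenomenon in training quantum neural networks with the ZX-calculus.
\emph{Quantum}, 5:466, 2021.

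\bibitem{qtn}
E.~Cervero Mart\'in, K.~Plekhanov, and M.~Lubasch.
Barren plateaus in quantum tensor network optimization.
arXiv:2209.00292, 2022.

\bibitem{letcher}
A.~Letcher, S.~Woerner, and C.~Zoufal.
Tight and efficient gradient bounds for parameterized quantum circuits.
\emph{Quantum}, 8:1484, 2024.

\bibitem{fourier}
N.~A. Nemkov, E.~O. Kiktenko, and A.~K. Fedorov.
Fourier expansion in variational quantum algorithms.
arXiv:2304.03787, 2023.

\end{thebibliography}

\appendix

\section{A Technical Lemma}
\label{app_lemma}

\begin{lemma}\label{lem}
Let $P\in\{X_1,Z_1\}$, let $U_1,\dots,U_m$ be fixed unitaries commuting with $P$, and let $\rho$ be a state. Define
\begin{equation}\label{eq_form}
V(\bm t)=R(t_m)U_m\cdots R(t_1)U_1R(t_0),\qquad h(\bm t)=\Tr\big[V(\bm t)^\dag PV(\bm t)\rho\big].
\end{equation}
Then, writing $\partial_j=\partial/\partial t_j$,
\begin{equation}\label{eq_lem}
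\E\,h^2\geq\frac{\alpha(\rho)}{2^{1+m}},\qquad
\E(\partial_jh)^2\geq\frac{4\,\alpha(\rho)}{2^{1+m}}\quad(0\le j\le m).
\end{equation}
\end{lemma}

\begin{proof}
Let $\bar h$ be the average of the $2^m$ functions $h(t_0,\pm t_1,\dots,\pm t_m)$. A sign change preserves the uniform distribution and contributes only a factor $\pm1$ in the chain rule. So each of these functions has the same mean square as $h$, and its $j$-th partial derivative has the same mean square as $\partial_jh$. By Jensen's inequality,
\[
\E\,h^2\geq\E\,\bar h^2,\qquad \E(\partial_jh)^2\geq\E(\partial_j\bar h)^2 .
\]

The sine terms in (\ref{eq_rot}) are odd, so
\[
\frac12\sum_{s=\pm1}U_j^\dag R(st_j)^\dag PR(st_j)U_j=\cos(2t_j)\,U_j^\dag PU_j=\cos(2t_j)\,P .
\]
Apply this inside $V^\dag PV$ for $j=m,\dots,1$, and then apply (\ref{eq_rot}) to $R(t_0)$. For a constant $\varphi$, we get
\begin{equation}\label{eq_bar}
\bar h(\bm t)=\Tr\big[R(t_0)^\dag PR(t_0)\rho\big]\prod_{j=1}^m\cos2t_j
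=\sqrt{\alpha(\rho)}\,\cos(2t_0-\varphi)\prod_{j=1}^m\cos2t_j .
\end{equation}
The $1+m$ cosines are independent. Each has mean square $1/2$, and its derivative has mean square $4\cdot\frac12$. Hence $\bar h$ satisfies (\ref{eq_lem}) with equality.
\end{proof}

\section{The Proof of Theorem~\ref{thm_main}}
\label{app_main}

\begin{proof}
\emph{Lower bounds.} Qubit $1$ is the target of $m$ blocks, where $m=\log n$ for the TT-QNN and $m=n_c$ for the SC-QNN. Let $t_0,\dots,t_m$ be the angles of its rotations, and fix all other angles. List $R(t_0)$ first among the initial rotations. The circuit ends with $R(t_m)$, and since qubit $1$ is never a control, every gate other than the $R(t_j)$ commutes with $X_1$. So the circuit has the form (\ref{eq_form}) with $P=X_1$. Take $\rho=\rin$. By (\ref{eq_shift}) and (\ref{eq_f}),
\begin{equation}\label{eq_fh}
f(t_0,\dots,t_{m-1},t_m-\tfrac\pi4)=\tfrac12+\tfrac12h(\bm t).
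\end{equation}
The shift preserves the uniform distribution, so Lemma~\ref{lem} gives
\[
\E_{\bm t}\|\nabla_{\bm\theta}f\|^2\geq\frac14\sum_{j=0}^m\E_{\bm t}(\partial_jh)^2\geq\frac{1+m}{2^{1+m}}\,\alpha(\rin).
\]
This holds for all values of the other angles, and hence on average. Substituting $m=\log n$ and $m=n_c$ gives the lower bounds in (\ref{eq_tt}) and (\ref{eq_sc}).

\emph{Upper bounds.} Consider any rotation $e^{-i\theta Y_q}$ in the circuit. Let $\sigma$ be the state just after it, let $W$ be the rest of the circuit, and put $O=W^\dag Z_1W$. Since $\partial\sigma/\partial\theta=-i(Y_q\sigma-\sigma Y_q)$,
\[
\frac{\partial f}{\partial\theta}=\frac i2\big(\Tr[Y_qO\sigma]-\Tr[OY_q\sigma]\big).
\]
Both traces are expectations of unitaries, so $|\partial f/\partial\theta|\le1$. There are $2n-1$ angles, and therefore $\|\nabla_{\bm\theta}f\|^2\le2n-1$.
\end{proof}

The lower-bound argument also applies unchanged to the deformed tree of Ref.~\cite[Appendix F]{zhlt}, where $n$ need not be a power of $2$ and $m=\lceil\log n\rceil$. As $2^{1+m}\le4n$, it recovers the bound $\frac{1+\log n}{4n}\alpha(\rin)$ stated there.

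\section{The Proof of Theorem~\ref{thm_input}}
\label{app_input}

\begin{proof}
Fix all angles except the angles $t_0,\dots,t_{2L}$ on qubit $1$. List the rotation of qubit $1$ first in each layer, and drop the other rotations of the last layer, which do not affect $\alpha(\rin)$. Every gate other than the $R(t_j)$ commutes with $Z_1$. So the circuit has the form (\ref{eq_form}) with $P=Z_1$ and $m=2L$, and it acts on $\rho=(|1\rangle\langle1|)^{\otimes n}$, for which $\alpha(\rho)=1$. By (\ref{eq_shift}) applied to the last rotation, $\Tr[X_1\rin]$ has the same distribution as $\Tr[Z_1\rin]=h(\bm t)$. Lemma~\ref{lem} now gives
\[
\E_{\bm t}\,\alpha(\rin)=2\,\E_{\bm t}\,h^2\geq2^{-2L}
\]
for all values of the other angles.
\end{proof}

\section{The Proof of Proposition~\ref{prop_tight}}
\label{app_tight}

\begin{proof}
In both networks, a qubit that has served as a control is never used again. We may thus trace out the control of each CNOT onto qubit $1$ right after that gate. The remaining state is then always a state of qubit $1$ tensored with a maximally mixed state. Indeed, a rotation of qubit $1$ preserves this form, and a gate not involving qubit $1$ leaves such a state unchanged. A CNOT onto qubit $1$, with its control traced out, acts on that qubit as $\sigma\mapsto\frac12(\sigma+X\sigma X)$.

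This last map keeps the expectation of $X_1$ and sets that of $Z_1$ to zero. By (\ref{eq_rot}), the rotation $R(t_j)$ that follows it multiplies the expectation of $X_1$ by $\cos2t_j$. Hence the function $h$ in (\ref{eq_fh}) equals the function $\bar h$ in (\ref{eq_bar}), whatever the other angles are. The derivatives in those angles vanish, and (\ref{eq_lem}) holds with equality. So $\E_{\bm\theta}\|\nabla_{\bm\theta}f\|^2=(1+m)\,\alpha(\rin)/2^{1+m}$.
\end{proof}

\end{document}
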